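# A four-point criterion for Gaussian processes in quantum neural networks with independent random gates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quantum neural networks (QNNs) have been shown to form Gaussian processes one architecture at a time, often by computing moments of every order. We prove a criterion that does not depend on the architecture. Consider a QNN whose trainable blocks are independent and Haar random over compact connected groups, with generators that have a bounded number of distinct eigenvalues. This covers Pauli rotations with uniform angles, Haar random two-qubit gates, and deep unitary or matchgate circuits. Regard the standardized outputs as a process indexed by the input and by a shift of the parameters. We show that this process converges to a Gaussian process if and only if every four of its values become jointly Gaussian. Small fourth cumulants suffice, with an error that is independent of the number of qubits, depth, noise, data encoding and observable. The criterion fails without the bound on the number of eigenvalues. We derive from it a sufficient condition on the Fourier spectrum of Pauli-rotation circuits. We also show that, for Pauli observables, two independent unitary 4-designs separated by a growing number of random rotations produce the same Gaussian process as the Haar measure.

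---

A randomly initialized classical neural network becomes a Gaussian process (GP) as its layers grow wide [1, 2]. A complicated model is thereby reduced to a kernel, and Bayesian inference with it becomes tractable. The mechanism is well understood: the output of a wide layer is a sum of many independent terms.

For quantum neural networks (QNNs) there is no such common explanation. García-Martín, Larocca and Cerezo proved that Haar random unitary and orthogonal circuits form GPs, under conditions on the states and the observable, and asked which other architectures do [3]. Their method matches the moments of every order. It has since been carried out for symplectic circuits [4] and for matchgate circuits [5], where some states and observables give a GP and others do not. Circuits with small light cones form GPs because their measured qubits are weakly dependent [6]. Exact conditions are known for models in which classical groups act on the simple components of a Jordan algebra [7]. Each of these results rests on the structure of one family of circuits.

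In this work we give a single criterion for all QNNs made of independent Haar random blocks whose generators have boundedly many distinct eigenvalues. We consider the outputs at different inputs and at shifted parameter values, and prove that they form a GP exactly when every four of them are asymptotically Gaussian. In particular, it is enough to check Wick's formula at fourth order. The proof computes no higher moments and assumes no notion of width. It shows that small fourth cumulants force the shifted copies of an output to spread in many directions at every small scale, and that the output then splits into many small Gaussian increments. We go on to obtain polynomial error bounds for large Lie algebras, a relation to the tangent kernel, and an application to unitary designs.

## I. Gaussian processes and fourth cumulants

We consider sequences of models and usually leave the index of the sequence implicit.

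**Definition 1 (Asymptotic GP).** *A sequence of centered random vectors $F$, of fixed length and with bounded covariance matrices $\Sigma$, is asymptotically Gaussian if $\mathbb E\psi(F)-\mathbb E\psi(\mathcal N(0,\Sigma))\to0$ for every bounded continuous $\psi$. A sequence of processes $\{f_z\}_z$ forms a GP if $(f_{z_1},\dots,f_{z_m})$ is asymptotically Gaussian for every fixed $m$ and every choice of indices, which may vary along the sequence.*

Write $\langle f,g\rangle=\mathbb E[fg]$ and $\|f\|^2=\langle f,f\rangle$. The fourth cumulant of centered variables is their deviation from Wick's formula,

$$\kappa(f_1,f_2,f_3,f_4)=\mathbb E[f_1f_2f_3f_4]-\langle f_1,f_2\rangle\langle f_3,f_4\rangle-\langle f_1,f_3\rangle\langle f_2,f_4\rangle-\langle f_1,f_4\rangle\langle f_2,f_3\rangle .\tag{1}$$

With $Z$ a standard Gaussian, we measure the non-Gaussianity of a centered variable by

$$\operatorname{ng}(f)=\sup\big\{\,|\mathbb E\varphi(f)-\mathbb E\varphi(\|f\|Z)|\;:\;|\varphi''|\le1,\ |\varphi'''|\le1\,\big\}.\tag{2}$$

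By the Cramér–Wold theorem, a vector is asymptotically Gaussian if $\operatorname{ng}$ tends to zero for all combinations of its entries with coefficients satisfying $\sum_i|a_i|\le1$.

For a general process, four-point information says little. Take five independent standard Gaussians and condition on their product being positive. Any four of them are still independent Gaussians, but the five together are far from Gaussian.

## II. Four outputs decide whether a QNN forms a GP

We consider a circuit with $M$ trainable blocks $U=(U_1,\dots,U_M)$ on a $d$-dimensional Hilbert space. Its output on an input $x$ is

$$C_x(U)=\operatorname{Tr}\big[O\;\mathcal N_{x,M}\circ\mathcal U_M\circ\cdots\circ\mathcal N_{x,1}\circ\mathcal U_1(\rho_x)\big],\qquad \mathcal U_l(\cdot)=U_l(\cdot)U_l^\dagger .\tag{3}$$

The observable $O$, the states $\rho_x$ and the channels $\mathcal N_{x,l}$ are arbitrary. The channels can describe fixed gates, noise and data re-uploading.

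**Definition 2 ($s$-level QNN).** *The QNN is $s$-level if the blocks are independent and each $U_l$ is Haar random over a compact connected group $G_l\subseteq\mathbb U(d)$ whose Lie algebra is generated by operators with at most $s$ distinct eigenvalues.*

Pauli rotations with uniform angles, Haar random two-qubit gates and Haar random matchgate circuits have $s=2$. A Haar random element of $\mathbb{SU}(d)$ or $\mathbb{SO}(d)$ has $s\le3$. A deep block whose Lie algebra is generated by $k$-qubit operators has $s\le2^k$.

Let $G=G_1\times\cdots\times G_M$. A *probe* is a pair $z=(x,V)$ of an input and a parameter shift $V\in G$. Discarding inputs with zero variance, we define

$$f_z(U)=\frac{C_x(UV)-\mathbb E[C_x]}{\sqrt{\operatorname{Var}[C_x]}},\qquad \kappa=\sup_{z_1,\dots,z_4}\big|\kappa(f_{z_1},f_{z_2},f_{z_3},f_{z_4})\big| .\tag{4}$$

We say that the QNN forms a GP if $\{f_z\}_z$ does. This implies that the unshifted outputs form a GP over the inputs.

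For Pauli rotations, $V$ adds fixed offsets to the angles. For the deep model $C_\rho(U)=\operatorname{Tr}[U\rho U^\dagger O]$ of Ref. [3], it replaces $\rho$ by $V\rho V^\dagger$. Shifts then add nothing if the dataset is closed under $G$, as the set of all pure states is.

| Setting | Condition | Conclusion | Statement |
|---|---|---|---|
| Bounded $s$ | $\kappa\to0$ | GP | Theorem 1 |
| Bounded $s$ | Every four probes Gaussian | Equivalent to GP | Theorem 2 |
| Unbounded $s$ | Every four probes Gaussian | GP can fail | Proposition 1 |
| Semisimple group of width $h$ | Small $\kappa$ and $s/h$ | Polynomial error bound | Theorem 3 |

**Table I. Summary of main results.** All rows concern $s$-level QNNs and the process indexed by probes.

### A. The four-point criterion

We start with an identity that explains why no width assumption is needed. Write $R_Vf(U)=f(UV)$.

**Lemma 1.** *For centered continuous functions $f,g$ on $G$,*

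$$\int_G\langle f,R_Vg\rangle^2\,dV=-\frac12\int_G\kappa(f,f,R_Vg,R_Vg)\,dV .\tag{5}$$

A small $\kappa$ therefore already forces most shifted outputs to be nearly uncorrelated. Our main result is that, for bounded $s$, it forces them to be Gaussian.

**Theorem 1.** *For every $s$ and every $\delta>0$ there is an $\varepsilon>0$, depending only on $s$ and $\delta$, with the following property. If an $s$-level QNN has $\kappa\le\varepsilon$, then*

$$\operatorname{ng}\Big(\sum_i a_if_{z_i}\Big)\le\delta\tag{6}$$

*for every finite set of probes and all real coefficients with $\sum_i|a_i|\le1$. In particular, a sequence of QNNs with bounded $s$ and $\kappa\to0$ forms a GP.*

Rare large values can spoil fourth moments without affecting the limiting distribution. The next theorem makes no assumption on them and is an exact characterization.

**Theorem 2.** *A sequence of $s$-level QNNs with bounded $s$ forms a GP if and only if $(f_{z_1},f_{z_2},f_{z_3},f_{z_4})$ is asymptotically Gaussian for every choice of four probes.*

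Any failure of Gaussianity in such a QNN is thus visible in four evaluations of the circuit. Shift invariance alone would not give this.

**Proposition 1.** *There is a sequence of QNNs with six inputs and a single gate $e^{-i\theta H}$, where $H$ has a growing number of integer eigenvalues, such that every four probes are asymptotically Gaussian but the six unshifted outputs are not.*

### B. Conditions that involve no shifts

In two common settings the supremum over shifts can be removed. The first is the deep model.

**Corollary 1.** *Let $C_\rho(U)=\operatorname{Tr}[U\rho U^\dagger O]$ be a single-block QNN with bounded $s$ and any observable $O$. If the kurtosis of $C_\rho$ tends to $3$ uniformly over all states with nonzero variance, then the QNN forms a GP on every dataset.*

The second is a circuit whose blocks are Pauli rotations $e^{-i\theta_lP_l/2}$. Its standardized outputs are Fourier series $\sum_\omega\hat f_x(\omega)e^{i\omega\cdot\theta}$ over $\omega\in\{0,\pm1\}^M$ [8]. Let $a_\omega=\sup_x|\hat f_x(\omega)|$. Call four frequencies *resonant* if they sum to zero but do not split into two pairs of opposite frequencies.

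**Corollary 2.** *A sequence of QNNs whose blocks are Pauli rotations with independent uniform angles forms a GP if*

$$\sum_\omega a_\omega^4\;+\sum_{\text{resonant}}a_{\omega_1}a_{\omega_2}a_{\omega_3}a_{\omega_4}\;\longrightarrow\;0 .\tag{7}$$

For a fixed number of inputs, it is therefore enough that no Fourier coefficient dominates and that no four frequencies are resonant. Relations among five or more frequencies need not be examined, and each frequency may involve any number of gates.

### C. Deep QNNs with large Lie algebras

The value of $\varepsilon$ given by the proof of Theorem 1 is extremely small. Much better bounds hold when the blocks have large Lie algebras.

Suppose that $G$ is semisimple, and define its *width* $h$ as the smallest dual Coxeter number of its simple ideals. This number is $N$ for $\mathfrak{su}(N)$ and $N-2$ for $\mathfrak{so}(N)$ with $N\ge5$. Matchgate circuits on $n$ qubits thus have $h=2n-2$. Fix any bi-invariant metric on $G$, and let $\Delta\ge0$ be its Laplacian.

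**Theorem 3.** *Consider an $s$-level QNN whose group is semisimple of width $h$, and let $\eta=2s/h$.*

*(a) The left side of Eq. (6) is at most $K_0(\kappa+\eta)^{1/6}$, where $K_0$ is an absolute constant.*

*(b) If a standardized output $f$ is an eigenfunction of $\Delta$, then its total variation distance from a standard Gaussian satisfies*

$$d_{\rm TV}(f,Z)\le2\sqrt{\frac{1+2\eta}{3}\,\mathbb E[f^4]-1}\,.\tag{8}$$

In the deep model, part (b) applies whenever $O$ lies in one irreducible module of $G$. It also applies when $O$ and the generators are Pauli strings. For matchgates it covers every Majorana sector, including those of exponentially large dimension.

### D. The tangent kernel

Gradient training is governed by the quantum neural tangent kernel [9], which in our notation is $\Theta_{zz'}(U)=\nabla f_z\cdot\nabla f_{z'}$. Write $\partial_Xf(U)=\frac{d}{dt}f(Ue^{tX})|_{t=0}$.

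**Theorem 4.** *Suppose that, for a constant $b$, all standardized outputs have their $\Delta$-spectrum in $[1/b,b]$. Suppose also that $\|\partial_Xf_z\|\to0$ uniformly over probes and unit vectors $X$. Then the QNN forms a GP if and only if*

$$\sup_{z,z'}\ \mathbb E\big|\Theta_{zz'}-\mathbb E\Theta_{zz'}\big|\to0 .\tag{9}$$

The assumptions say that the landscape has a single length scale and no dominant direction. After rescaling the metric, they hold in the two cases listed after Theorem 3 whenever $s/h\to0$. For those models, being a GP and having a deterministic tangent kernel are the same property.

### E. Implications for $t$-designs

Ref. [3] observes that a $t$-design reproduces the first $t$ moments of a GP, which leaves its distribution undetermined. With a small amount of continuous randomness, $t=4$ determines the limit.

**Corollary 3.** *Let $O\ne\mathbb 1$ be a Pauli string on $n$ qubits, and let $W_1,W_2$ be drawn independently from exact unitary 4-designs. Let $U$ apply Pauli-$Z$ rotations with independent uniform angles to $\ell$ qubits, where $\ell\to\infty$ arbitrarily slowly. Then the standardized outputs of the random circuit $W_1UW_2$ form a GP over all states other than $\mathbb 1/d$. Before standardization, their covariance is the Haar kernel $\frac{d}{d^2-1}\big(\operatorname{Tr}[\rho\rho']-\frac1d\big)$.*

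*The statement is false for 3-designs.*

## III. Discussion and Outlook

We have shown that, for QNNs with independent Haar random blocks and bounded $s$, the emergence of a GP is decided at fourth order. To establish a GP for a new architecture in this class, it suffices to control four copies of the circuit. The commutants of all higher orders, which enter Refs. [3–5], are not needed.

The result has three limitations. First, the criterion is exact for the process indexed by inputs and shifts. For a GP over the unshifted outputs alone, we have only shown that it is sufficient. Second, it does not cover discrete gate sets, small-angle initializations, or parameters shared among a growing number of gates. Third, $1/\varepsilon$ in Theorem 1 is a tower of exponentials of fixed height in $1/\delta$, and we do not know the optimal dependence. Note also that standardization removes the scale of the outputs, so the number of shots needed for GP regression remains a separate question.

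It is natural to ask whether two or three probes already suffice in Theorem 2. It would also be useful to replace the supremum in Eq. (4) by a quantity that can be sampled efficiently, since a Gaussian prior could then be certified on hardware.

## IV. Methods

### A. Sketch of the proof of the main results

Let $f$ be a combination of outputs and let $V$ be a random shift. The function $R_Vf$ has the same law as $f$. It equals the average $g=\mathbb E_VR_Vf$ plus an increment with conditional mean zero.

Suppose that the functions $R_Vf$ are the vertices of a small, nearly regular simplex of high dimension in $L^2$. Wick's formula at fourth order then shows that the conditional variance of the increment is nearly constant. Hence $f$ has nearly the law of $g$ plus an independent Gaussian. Since $g$ is again a combination of outputs, we can repeat the step until almost no variance is left.

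The main task is to find these simplices. By Ramsey's theorem, it is enough to find many well separated shifts of $f$ inside a small ball. Suppose that there are none, and restrict the shifts to a maximal torus of $G$.

1. The frequencies of $f$ must concentrate on a subspace of bounded dimension. Otherwise a change of metric makes them nearly orthogonal, and Gaussian shifts in that metric give many separated points.
2. Such a subspace contains boundedly many frequencies. This is the only step that uses the bound on $s$.
3. The orbit of $f$ under the torus is connected, so each of its points is reached from $f$ in boundedly many small steps.
4. Every element of $G$ lies in a maximal torus, so the whole orbit is covered by boundedly many small balls.

The last conclusion contradicts Lemma 1 when $\kappa$ is small.

### B. Relation to earlier fourth moment theorems

Fourth moment criteria go back to de Jong [10], for homogeneous statistics of fixed order with no influential variable, and to Nualart and Peccati [11], for a Wiener chaos of fixed order. Soundararajan and Xu [12] proved a central limit theorem for random multiplicative functions on sufficiently large sets with few four-term relations, which is close in spirit to Corollary 2. Limits of polynomials of bounded degree have been studied for independent variables [13] and for classical groups [14]. Theorems 1 and 2 assume neither homogeneity, bounded total degree nor small influences. In exchange, they use four-point information at all shifts.

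Several of our tools are borrowed. The replacement step is Lindeberg's method. The change of metric is a form of the theorem of Barthe and Forster [15, 16], and separating a heavy subspace before applying it is a familiar device in learning theory [17]. The idea that a four-point statistic can control all others is central to quasirandom graphs [18]. Theorem 3(b) combines Meckes's bound for eigenfunctions [19] with the spectral method of Refs. [20–22]; our contribution there is the estimate in terms of $s/h$. Theorem 4 is an analogue of a criterion for Wiener chaos [23].

---

# Supplemental Information

Supp. Info. A fixes notation and proves Lemma 1. Supp. Info. B and C contain the probabilistic and geometric parts of the argument, which are combined in Supp. Info. D to prove Theorem 1. The remaining statements are proved in Supp. Info. E to J.

## Supp. Info. A: Preliminaries

Let $G$ be a compact connected Lie group acting by measure-preserving maps on a probability space, and let $R$ be the resulting continuous unitary representation on $L^2$. For a QNN, the space is $G$ itself.

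Let $\mathfrak t$ be the Lie algebra of a maximal torus. Each function decomposes into orthogonal complex components, $f=\sum_\mu f_\mu$, with $R_{e^Y}f_\mu=e^{i\mu(Y)}f_\mu$ for $Y\in\mathfrak t$. The functionals $\mu\in\mathfrak t^*$ are the weights.

We say that a closed invariant subspace $\mathcal E\subseteq L^2$ has *$q$-grid weights* if $\mathfrak t$ has a basis such that, on each basis vector, the weights of $\mathcal E$ take at most $q$ values. All maximal tori are conjugate, so this does not depend on the torus. The points of a $k$-dimensional subspace of $\mathfrak t^*$ are determined by some $k$ of their coordinates. Such a subspace therefore contains at most $q^k$ weights of $\mathcal E$.

**Supplemental Lemma 1.** *The standardized outputs of an $s$-level QNN lie in a finite-dimensional invariant subspace with $s^2$-grid weights.*

*Proof.* Fix a block, with Lie algebra $\mathfrak g_l$ and maximal abelian subalgebra $\mathfrak t_l$. The span of the $G_l$-conjugates of the generators is an ideal containing the generators, so it equals $\mathfrak g_l$. The orthogonal projections of these conjugates therefore span $\mathfrak t_l$.

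Kostant's convexity theorem [24] states that the projection of an adjoint orbit onto $\mathfrak t_l$ is the convex hull of the points of the orbit that lie in $\mathfrak t_l$. Hence $\mathfrak t_l$ has a basis of conjugates of generators. On each basis vector, the weights of $U_l\otimes\overline{U}_l$ are differences of eigenvalues and take at most $s^2$ values.

The outputs and the constants are matrix coefficients of $\bigotimes_l(U_l\otimes\overline U_l)$. We take the span of all these coefficients, and the union of the bases over $l$. ∎

*Proof of Lemma 1.* For every $U$ we have $\int g(UV)^2dV=\|g\|^2$. Thus $\int\mathbb E[f^2(R_Vg)^2]\,dV=\|f\|^2\|g\|^2$. Inserting this into Eq. (1) gives Eq. (5). ∎

## Supp. Info. B: Splitting off a Gaussian

A set of functions is *absolutely convex* if it is closed under real linear combinations with $\sum_i|a_i|\le1$.

**Supplemental Lemma 2.** *Let $\mathcal F$ be an invariant, absolutely convex set of centered real functions whose fourth cumulants are at most $\varepsilon$ in absolute value. Let $f\in\mathcal F$, and let $V,V'$ be independent random elements of $G$ with the same law, such that $g=\mathbb E_VR_Vf\in\mathcal F$. Define*

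$$\xi_V=R_Vf-g,\qquad v=\mathbb E_V\|\xi_V\|^2,\qquad A=\mathbb E_{V,V'}\langle\xi_V,\xi_{V'}\rangle^2,\qquad B=\mathbb E_V\|\xi_V\|^4 .$$

*Then $\|g\|^2=\|f\|^2-v$ and*

$$\operatorname{ng}(f)\le\operatorname{ng}(g)+\tfrac12(16\varepsilon+2A)^{1/2}+\tfrac13(16\varepsilon+3B)^{3/4}.\tag{B1}$$

*Proof.* The first claim follows from $\mathbb E_V\xi_V=0$ and $\|R_Vf\|=\|f\|$.

Since $\xi_V/2\in\mathcal F$, the fourth cumulants of the increments are at most $16\varepsilon$. The function $S=\mathbb E_V\,\xi_V^2$ has mean $v$. Apply Eq. (1) to $(\xi_V,\xi_V,\xi_{V'},\xi_{V'})$ and to $(\xi_V,\xi_V,\xi_V,\xi_V)$, and average over the shifts. This gives

$$\operatorname{Var}[S]\le16\varepsilon+2A,\qquad \mathbb E\,\mathbb E_V\,\xi_V^4\le16\varepsilon+3B .$$

The variable $g+\xi_V$ has the same law as $f$. Let $\varphi$ be as in Eq. (2), and let $Z$ be independent of everything else. In a Taylor expansion about $g$ the first-order terms average to zero, so

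$$\big|\mathbb E\varphi(g+\xi_V)-\mathbb E\varphi(g+\sqrt v\,Z)\big|\le\tfrac12\mathbb E|S-v|+\tfrac16\mathbb E|\xi_V|^3+\tfrac16\mathbb E|\sqrt v\,Z|^3 .$$

By Hölder's inequality and $v^2\le B$, the right side is at most the sum of the last two terms of Eq. (B1).

The function $\tilde\varphi(y)=\mathbb E\varphi(y+\sqrt v\,Z)$ is also admissible in Eq. (2). Thus $\mathbb E\tilde\varphi(g)$ is within $\operatorname{ng}(g)$ of $\mathbb E\tilde\varphi(\|g\|Z)=\mathbb E\varphi(\|f\|Z)$. ∎

## Supp. Info. C: The geometry of an orbit

We first prove the version of the Barthe–Forster theorem that we need.

**Supplemental Lemma 3.** *Let $w_j$ be finitely many nonzero vectors in a finite-dimensional real space. Let $p_j\ge0$ satisfy $\sum_{j:\,w_j\in L}p_j\le\dim L$ for every subspace $L$. Then there is an inner product for which $\sum_jp_j\cos^2\angle(w_j,e)\le2$ for every $e\ne0$.*

*Proof.* We may assume that the $w_j$ span $\mathbb R^D$ and have Euclidean length at most one. For symmetric matrices $0<Q\le\mathbb 1$, define

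$$\Phi(Q)=\sum_jp_j\log(w_j^TQw_j)-\log\det Q .$$

We claim that $\Phi$ is bounded below. Scan the vectors in order of increasing $w_j^TQw_j$, keeping each one that is independent of those already kept. This gives a basis with squared $Q$-lengths $\ell_1,\dots,\ell_D$.

For each $u$, the vectors with $w_j^TQw_j<u$ span a space of dimension $\#\{i:\ell_i<u\}$. Their total weight is at most that number. Integrating this inequality against $du/u$ on $(0,1)$ yields

$$\sum_jp_j\log(w_j^TQw_j)\ge\sum_i\log\ell_i .$$

Hadamard's inequality gives $\prod_i\ell_i\ge c\det Q$, where $c>0$ is the smallest squared determinant of a basis taken from the $w_j$. Hence $\Phi\ge\log c$.

Now suppose that the conclusion fails for the inner product $Q$ at a vector $e$ with $e^TQe=1$. Replace $Q$ by $Q-\frac12Qee^TQ$. This halves the determinant and multiplies $w_j^TQw_j$ by $1-\frac12\cos^2\angle(w_j,e)$. So $\Phi$ decreases by at least $1-\log2>0$. Starting from $Q=\mathbb 1$, this can happen only finitely many times. ∎

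**Supplemental Lemma 4.** *For every $q$, $r\in(0,1)$ and $K\ge2$ there is a $\beta=\beta(q,r,K)>0$ with the following property. Let $f$ be a real function in a subspace with $q$-grid weights. Suppose that $r\le\|f\|\le1$ and $\int_G\langle f,R_Vf\rangle^2dV<\beta$. Then the orbit $\{R_Vf\}_{V\in G}$ contains $K$ points whose pairwise distances lie in $[r,10r]$.*

*Proof.* Set

$$k=\lceil2K^2/r^4\rceil,\qquad N=\big\lceil(3/r)^{2q^k}\big\rceil,\qquad\beta=\tfrac14r^4K^{-N},$$

and suppose that no such $K$ points exist.

*Step 1: on every maximal torus, $f$ is close to having few weights.* Fix a maximal torus and let $\nu(\mu)=\|f_\mu\|^2$. This is a finitely supported measure of total mass at most one. Choose a subspace $L\subseteq\mathfrak t^*$ maximizing $k\nu(L)-\dim L$. Comparison with $L=\{0\}$ shows that $\dim L\le k$. We claim that $\nu(L^c)\le r^2$.

By maximality, $k\nu(L'\setminus L)\le\dim(L'/L)$ for every $L'\supseteq L$. Supplemental Lemma 3 therefore applies to the images in $\mathfrak t^*/L$ of the weights outside $L$, with $p_\mu=k\nu(\mu)$. In the resulting inner product, write $|\mu|$ for their lengths and $\gamma_{\mu\mu'}$ for the cosines of the angles between them. Then

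$$\sum_{\mu,\mu'\notin L}\nu(\mu)\nu(\mu')\gamma_{\mu\mu'}^2\le2/k .\tag{C1}$$

For $t>0$, let $Y$ be the centered Gaussian vector in the annihilator of $L$ with $\mathbb E[\mu(Y)\mu'(Y)]=t|\mu||\mu'|\gamma_{\mu\mu'}$. We have

$$\|R_{e^Y}f-f\|^2=2\sum_{\mu\notin L}\nu(\mu)\big(1-\cos\mu(Y)\big).\tag{C2}$$

As $t$ grows, the mean of this quantity increases continuously from $0$ to $2\nu(L^c)$. If $\nu(L^c)>r^2$, we can choose $t$ so that the mean is $2r^2$.

To bound the variance, put $u=t|\mu||\mu'|$. Then

$$\operatorname{Cov}[\cos\mu(Y),\cos\mu'(Y)]=e^{-t(|\mu|^2+|\mu'|^2)/2}\big(\cosh(u\gamma_{\mu\mu'})-1\big)\le e^{-u}\gamma_{\mu\mu'}^2(\cosh u-1)\le\tfrac12\gamma_{\mu\mu'}^2 .$$

By Eq. (C1), the variance of Eq. (C2) is at most $4/k$.

Take independent copies $Y_1,\dots,Y_K$ of $Y/\sqrt2$. Each difference $Y_i-Y_j$ has the law of $Y$. By Chebyshev's inequality, the probability that some squared distance between the points $R_{e^{Y_i}}f$ lies outside $[r^2,3r^2]$ is at most $\binom K2\frac4{kr^4}<1$. This produces $K$ points of the excluded kind, and the claim follows.

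*Step 2: every point of the orbit is reached in $N$ small steps.* The subspace $L$ contains at most $q^k$ weights. By Step 1, the orbit of $f$ under the torus lies within distance $r$ of the unit ball of a space of real dimension at most $2q^k$. That ball has an $r$-net of size at most $N$. So the torus orbit is covered by $N$ closed balls of radius $2r$.

The torus orbit is connected. Any two of these balls that meet it are therefore linked by a sequence of distinct balls in which consecutive ones share an orbit point. Thus each point of the torus orbit is joined to $f$ by a chain of orbit points with at most $N$ steps, each of length at most $4r$.

Every element of a compact connected Lie group lies in a maximal torus. The same conclusion therefore holds for the full orbit.

*Step 3: the orbit is covered by $K^N$ balls.* Inside any ball of radius $5r$, a set of orbit points at mutual distance at least $r$ has fewer than $K$ elements. Choosing a maximal such set, we cover the orbit points in that ball by at most $K$ balls of radius $r$ centered on the orbit.

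It follows by induction that the points reached from $f$ in $j$ steps are covered by $K^j$ such balls. Indeed, one more step enlarges each radius from $r$ to at most $5r$. By Step 2, the orbit is covered by $K^N$ of them.

All these balls have the same measure under the image of the Haar measure. Hence $\|R_Vf-f\|\le r$ with probability at least $K^{-N}$. On this event,

$$\langle f,R_Vf\rangle\ge\|f\|^2-r^2/2\ge r^2/2 .$$

We obtain $\int\langle f,R_Vf\rangle^2dV\ge\beta$, contrary to the hypothesis. ∎

## Supp. Info. D: Proof of Theorem 1

We prove a more general statement, which also yields Theorem 2 and Corollary 3.

**Supplemental Theorem 1.** *For every $q$ and $\delta>0$ there is an $\varepsilon>0$ with the following property. Let $\mathcal F$ be an invariant set of centered real functions of norm at most one, and let $\mathcal E$ have $q$-grid weights. Suppose that*

- *(H1) all fourth cumulants of elements of $\mathcal F$ are at most $\varepsilon$ in absolute value;*
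- *(H2) $\int_G\langle f,R_Vg\rangle^2dV\le\varepsilon$ for all $f,g\in\mathcal F$;*
- *(H3) every $f\in\mathcal F$ is within $L^2$ distance $\varepsilon$ of $\mathcal E$.*

*Then $\operatorname{ng}(f)\le\delta$ for every $f$ in the absolutely convex hull of $\mathcal F$.*

*Proof.* By multilinearity and the triangle inequality, the hypotheses pass to the hull. We may thus assume that $\mathcal F$ is absolutely convex. All implicit constants below are absolute.

Fix a small $r>0$ and let $m=\lceil r^{-2}\rceil$. By Ramsey's theorem there is a $K$ such that any coloring of the pairs among $K$ points with $\lceil121/r\rceil$ colors contains $m$ points whose pairs all have the same color. Take $\beta(q,r,K)$ from Supplemental Lemma 4, and set

$$\varepsilon=\min\{r^6,\beta/5\}.$$

Let $f\in\mathcal F$ have $\|f\|\ge2r$, and let $f'$ be its orthogonal projection onto $\mathcal E$. Then $r\le\|f'\|\le1$. Since $\mathcal E$ is invariant,

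$$\big|\langle f',R_Vf'\rangle-\langle f,R_Vf\rangle\big|\le\varepsilon^2 .$$

Together with (H2), this gives $\int\langle f',R_Vf'\rangle^2dV\le4\varepsilon<\beta$. Supplemental Lemma 4 provides $K$ shifts for $f'$. The same shifts applied to $f$ give points with pairwise distances in $[r/2,11r]$.

Color each pair by the interval of length $r^3$ that contains its squared distance. We obtain shifts $V_1,\dots,V_m$ and a number $a\in[r^2/4,121r^2]$ such that

$$D_{ij}:=\|R_{V_i}f-R_{V_j}f\|^2=a(1-\delta_{ij})+O(r^3).$$

Apply Supplemental Lemma 2 with $V$ uniform on these $m$ shifts. With a dot denoting the average over an index,

$$\langle\xi_{V_i},\xi_{V_j}\rangle=-\tfrac12\big(D_{ij}-D_{i\cdot}-D_{\cdot j}+D_{\cdot\cdot}\big)=\frac a2\Big(\delta_{ij}-\frac1m\Big)+O(r^3).$$

For small $r$, it follows that

$$v\ge r^2/10,\qquad A=O(r^4/m+r^6)=O(r^6),\qquad B=O(r^4).$$

We have thus found $g\in\mathcal F$ with

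$$\|g\|^2\le\|f\|^2-r^2/10,\qquad\operatorname{ng}(f)\le\operatorname{ng}(g)+O(r^3).$$

Repeat this construction until the norm falls below $2r$. This takes at most $10/r^2$ steps. By Taylor's theorem, the final function $g$ satisfies $\operatorname{ng}(g)\le\|g\|^2\le4r^2$. Therefore $\operatorname{ng}(f)=O(r)$ for every $f\in\mathcal F$, and it remains to choose $r$ small enough. ∎

To obtain Theorem 1, take $\mathcal F=\{f_z\}_z$ and $q=s^2$. Hypothesis (H1) is the assumption $\kappa\le\varepsilon$. Hypothesis (H2) follows from Lemma 1, and (H3) from Supplemental Lemma 1. ∎

## Supp. Info. E: Proof of Theorem 2

Necessity is part of Definition 1. For sufficiency, note that the probes may vary along the sequence, so the assumed convergence is uniform over them.

Fix $\delta>0$, and let $\varepsilon$ be given by Supplemental Theorem 1 for $q=s^2$. We may assume that $\varepsilon\le\delta$. Let $\chi$ clip its argument to $[-T,T]$, and set

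$$\tilde f_z=\chi(f_z)-\mathbb E\chi(f_z).$$

These functions form an invariant set. Their norms are at most one because $\chi$ is 1-Lipschitz. Uniformly in $z$,

$$\|f_z-\tilde f_z\|^2\le1-\mathbb E\big[2f_z\chi(f_z)-\chi(f_z)^2\big]\longrightarrow\mathbb E\big[(Z-\chi(Z))^2\big].$$

The limit holds because the integrand grows only linearly and the second moments are bounded.

The fourth cumulants of the $\tilde f_z$ are polynomials in expectations of bounded continuous functions of four probes. They therefore differ by $o(1)$ from the cumulants of four clipped, jointly Gaussian variables. Unclipped Gaussians have zero fourth cumulant, so Hölder's inequality bounds the latter by $O(\|Z-\chi(Z)\|_{L^4})$.

Choose $T$ large. Then (H1) and (H3) hold for $\{\tilde f_z\}_z$ far enough along the sequence, and Lemma 1 gives (H2). For $\sum_i|a_i|\le1$ we obtain $\operatorname{ng}(\sum_ia_i\tilde f_{z_i})\le\delta$. This combination is within $\delta$ of $\sum_ia_if_{z_i}$ in $L^2$, so $\operatorname{ng}(\sum_ia_if_{z_i})=O(\delta)$. As $\delta$ was arbitrary, the QNN forms a GP. ∎

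## Supp. Info. F: Proof of Proposition 1

Take $H=\sum_{k=0}^Dk|k\rangle\langle k|$ and $O=\sum_{k\ge1}(|0\rangle\langle k|+|k\rangle\langle0|)$. Add small entries in the positions $(0,k)$ and $(k,0)$ to the maximally mixed state. The resulting output can be made proportional to any real trigonometric polynomial of degree at most $D$ with zero mean. It therefore suffices to construct six suitable polynomials.

Let $N=2D+1$ and $e(\theta)=N^{-1}\sum_{|k|\le D}e^{ik\theta}$. Define

$$g_i(\theta)=\sum_{a=1}^N\zeta_{ia}\,e(\theta-2\pi a/N),\qquad i=1,\dots,6 .$$

Independently for each $a$, the six numbers $\zeta_{ia}$ are standard Gaussians conditioned on a positive product. Any five of the $g_i$ are then independent stationary Gaussian processes with covariance $e(\theta-\theta')$.

With respect to uniform $\theta$, the function $g_i$ has mean $N^{-1}\sum_a\zeta_{ia}$ and squared norm $N^{-1}\sum_a\zeta_{ia}^2$. So, with probability tending to one, standardization changes it by $o(1)$ in $L^2$.

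*Four probes.* Fix four probes and a bounded Lipschitz test function. Its average over $\theta$ is an $O(N^{-1/2})$-Lipschitz function of independent Gaussians, and the expectation of this average is the Gaussian value. By Gaussian concentration, a deviation of any fixed size has probability $e^{-\Omega(N)}$.

Take a union bound over the $O(N^8)$ quadruples of shifts on a grid of spacing $N^{-2}$. Moving a shift to the grid changes $g_i$ by $O(\|g_i\|/N)$ in $L^2$. Hence the convergence is uniform over all quadruples, with probability tending to one. A diagonal argument gives this simultaneously for a countable convergence-determining family of test functions. The variances converge, so the covariances also approach their Gaussian values.

*Six probes.* Relative to independent Gaussians, $\zeta$ has density $\prod_a(1+\prod_i\operatorname{sgn}\zeta_{ia})$. Expanding the product gives

$$\mathbb E_\zeta\prod_{i=1}^6\sin g_i(\theta)=\sum_{S\subseteq\{1,\dots,N\}}\Big(\mathbb E_\zeta\Big[\sin g_1(\theta)\prod_{a\in S}\operatorname{sgn}\zeta_{1a}\Big]\Big)^6 .$$

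Every term is nonnegative. Suppose that $\theta$ is within $c/N$ of $2\pi a/N$, for a small constant $c$. Then $g_1(\theta)$ has correlation close to one with $\zeta_{1a}$, and the term $S=\{a\}$ is close to $(\mathbb E\sin|Z|)^6>0$.

Such angles make up a fixed fraction of the circle. The average of $\prod_i\sin g_i$ over $\theta$, which is at most one, therefore exceeds a positive constant with probability bounded away from zero.

Choose realizations having both properties. The six outputs are asymptotically uncorrelated. If they were asymptotically jointly Gaussian, this average would tend to zero. ∎

## Supp. Info. G: Proofs of Corollaries 1 and 2

*Corollary 1.* For every traceless Hermitian $X$, the operator $\mathbb 1/d+tX$ is a state for small $t$. Its centered output is linear in $X$. The standardized outputs of all states thus fill the unit sphere of an invariant linear space.

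The polarization identity for the symmetric form (1) gives

$$\kappa\le\frac{4^4}{4!}\sup_\rho\big|\mathbb E[f_\rho^4]-3\big|,$$

and Theorem 1 applies. ∎

*Corollary 2.* A shift changes only the phases of the Fourier coefficients. The fourth moment in Eq. (1) is a sum over quadruples of nonzero frequencies that add to zero.

The three subtracted terms remove every quadruple that splits into opposite pairs. They remove twice those of the form $(\omega,\omega,-\omega,-\omega)$, which occur in three arrangements. Hence

$$\kappa\le3\sum_\omega a_\omega^4+\sum_{\rm resonant}a_{\omega_1}a_{\omega_2}a_{\omega_3}a_{\omega_4},$$

and Theorem 1 applies with $s=2$. ∎

## Supp. Info. H: Proof of Theorem 3

On the matrix coefficients of the irreducible representation with highest weight $\lambda$, the Laplacian acts as

$$c_\lambda=|\lambda|^2+\sum_{\alpha>0}(\lambda,\alpha),$$

where the sum is over positive roots.

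**Supplemental Lemma 5.** *Every irreducible representation in $\bigotimes_l(U_l\otimes\overline U_l)$ satisfies $|\lambda|^2\le\eta c_\lambda$. Consequently, for every unit vector $X$ and every $f$ in the span of the shifted outputs,*

$$\|\partial_Xf\|^2\le\eta\,\langle f,\Delta f\rangle .\tag{H1}$$

*Proof.* The quantities $|\lambda|^2$ and $c_\lambda$ add over simple ideals and scale in the same way with the metric. We may thus consider one ideal, with long roots of squared length two.

Some generator has a nonzero component in this ideal. Choose $\mathfrak t$ to contain it. The long roots span the root space of the ideal, so one of them, $\alpha$, does not vanish on the generator.

For any weight $\mu$ of the Hilbert space, the $\alpha$-string through $\mu$ has at least $|(\mu,\alpha)|+1$ elements. These give distinct eigenvalues of the generator, so $|(\mu,\alpha)|\le s-1$. By Weyl invariance, the same bound holds for the highest root.

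The weights of $U_l\otimes\overline U_l$ are differences of weights of the Hilbert space. A dominant weight has its largest inner product with the highest root. It follows that $0\le(\lambda,\alpha)\le2s$ for every positive root. The standard identity for the dual Coxeter number $h^\vee$ now gives

$$h^\vee|\lambda|^2=\sum_{\alpha>0}(\lambda,\alpha)^2\le2s\sum_{\alpha>0}(\lambda,\alpha)\le2s\,c_\lambda .$$

Finally, a unit vector $X$ acts in this representation with norm at most $|\lambda|$. Summing over isotypic components gives Eq. (H1). ∎

*Part (a).* Let $P_t=e^{-t\Delta}$, and let $V$ follow the heat kernel at time $t\in[0,\infty]$, so that $\mathbb E_VR_Vf=P_tf$. For $F(V)=\langle g,R_Vf\rangle$ we have $P_uF(V)=\langle g,R_VP_uf\rangle$. By Eq. (H1), the bound

$$|\nabla P_uF|^2\le\eta\|g\|^2\langle P_uf,\Delta P_uf\rangle$$

holds everywhere on $G$. Differentiating $P_{t-u}[(P_uF)^2]$ in $u$ therefore gives

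$$\operatorname{Var}_V\langle g,R_Vf\rangle=2\int_0^t\big(P_{t-u}|\nabla P_uF|^2\big)(\mathbb 1)\,du\le\eta\|g\|^2\|f\|^2 .\tag{H2}$$

The bound for $t=\infty$ follows by taking a limit.

Work in the closed absolutely convex hull of the outputs, which is preserved by $P_t$. In Supplemental Lemma 2 we have

$$\|\xi_V\|^2=\|f\|^2+\|g\|^2-2\langle g,R_Vf\rangle,$$

and $\langle\xi_V,\xi_{V'}\rangle$ has mean zero in $V$. Thus Eq. (H2) gives $A\le\eta$ and $B\le v^2+4\eta$.

Put $\varepsilon=\kappa+\eta$. We may assume that $\varepsilon\le1$, since $\operatorname{ng}\le1$ on the hull. The quantity $\|P_tf\|^2$ decreases continuously to zero. So we can pass from $f$ to $0$ in $k$ steps, each with $v\le1/k$. Summing Eq. (B1) yields

$$\operatorname{ng}(f)=O\big(k\sqrt\varepsilon+k^{-1/2}\big).$$

Take $k=\lceil\varepsilon^{-1/3}\rceil$.

*Part (b).* Rescale the metric so that $\Delta f=f$, and let $\Gamma=|\nabla f|^2$. Integration by parts gives $\mathbb E\Gamma=1$ and $\mathbb E[f^4]=3\mathbb E[f^2\Gamma]$. Moreover, $\Gamma=J(f^2)$ with $J=1-\Delta/2$.

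Let $\lambda$ and $\mu$ be representations occurring in $f$. Every component of their tensor product has Laplace eigenvalue at most

$$c_{\lambda+\mu}=c_\lambda+c_\mu+2(\lambda,\mu)\le2+2\eta .$$

So $-\eta\le J\le1$ on the components of $f^2$, and there $J^2\le(1-\eta)J+\eta$. Hence

$$\mathbb E[\Gamma^2]\le(1-\eta)\mathbb E[f^2\Gamma]+\eta\,\mathbb E[f^4]=\frac{1+2\eta}{3}\,\mathbb E[f^4].$$

Meckes's theorem [19] states that a centered eigenfunction with unit variance and unit eigenvalue satisfies $d_{\rm TV}(f,Z)\le2\mathbb E|\Gamma-1|$. The Cauchy–Schwarz inequality then gives Eq. (8).

We also justify the remark about Pauli strings. If the generators are Pauli strings, the Lie algebra has a basis of elements $iP$ with $P$ a Pauli string. In the Hilbert–Schmidt metric, $\Delta$ acts on the observable as a multiple of $\sum_P[P,[P,\,\cdot\,]]$. Every Pauli string is an eigenvector of this map. ∎

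## Supp. Info. I: Proof of Theorem 4

*A GP has a deterministic tangent kernel.* Let $f=(f_z+f_{z'})/2$, $\Gamma=|\nabla f|^2$ and $a=\mathbb E\Gamma\le b$. Let $Y$ be a standard Gaussian vector in the Lie algebra.

For fixed $t>0$, the difference quotient $(R_{e^{tY}}f-f)/t$ combines four probes with bounded coefficients. It is therefore asymptotically Gaussian, uniformly in $Y$. It differs from $\partial_Yf$ by at most $\frac t2\|\partial_Y^2f\|$ in $L^2$. Wick's formula for $Y$ gives

$$\mathbb E_Y\|\partial_Y^2f\|^2\le3\|\Delta f\|^2\le3b^2 .$$

Letting $t\to0$ after the limit along the sequence, we obtain

$$\mathbb E_Y\mathbb E_U\,e^{i\partial_Yf}-\mathbb E_Y\,e^{-\|\partial_Yf\|^2/2}\to0 .$$

The quadratic form $Y\mapsto\|\partial_Yf\|^2$ has trace $a$ and vanishing operator norm, so its variance tends to zero. For fixed $U$, the variable $\partial_Yf$ is Gaussian with variance $\Gamma(U)$. The last display thus becomes

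$$\mathbb Ee^{-\Gamma/2}-e^{-a/2}\to0 .$$

On $y\ge0$, the function $e^{-y/2}$ exceeds its tangent at $a$ by at least $c_b\min\{|y-a|,|y-a|^2\}$, where $c_b>0$ depends only on $b$. Hence $\mathbb E|\Gamma-a|\to0$. Polarization gives Eq. (9).

*The converse.* Let $f=\sum_ia_if_{z_i}$ with $\sum_i|a_i|\le1$, and define

$$\tau=\nabla(\Delta^{-1}f)\cdot\nabla f=\int_0^\infty\nabla P_tf\cdot\nabla f\,dt .$$

Since $P_tf$ is an average of shifts of $f$, Eq. (9) shows that the integrand concentrates around its mean in $L^1$ for each $t$. Its $L^1$ norm is at most $be^{-t/b}$. By dominated convergence, $\mathbb E\big|\tau-\|f\|^2\big|\to0$.

For $\phi(u)=\mathbb Ee^{iuf}$, integration by parts gives

$$\phi'(u)=-u\,\mathbb E[\tau e^{iuf}]=-u\|f\|^2\phi(u)+o(1),$$

uniformly for bounded $u$. Therefore $\phi(u)-e^{-u^2\|f\|^2/2}\to0$. ∎

## Supp. Info. J: Proof of Corollary 3

Apply Supplemental Theorem 1 to the space of triples $(W_1,U,W_2)$, with the $\ell$-dimensional torus shifting $U$. Hypothesis (H3) holds with $q=3$. Hypotheses (H1) and (H2) involve at most four copies of the circuit, so we may check them with $W_1$ and $W_2$ Haar random.

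Put $\hat\rho_i=(\rho_i-\mathbb 1/d)/\|\rho_i-\mathbb 1/d\|_2$ and $\hat O_i=(W_1UV_i)^\dagger O(W_1UV_i)/\sqrt d$. The standardized outputs are

$$f_i=\sqrt{d^2-1}\;\operatorname{Tr}[W_2\hat\rho_iW_2^\dagger\hat O_i].$$

Conditionally on $W_1$ and $U$, they are centered with covariance $\operatorname{Tr}[\hat\rho_i\hat\rho_j]\operatorname{Tr}[\hat O_i\hat O_j]$.

Expand their conditional fourth moment in permutations $\sigma,\pi\in S_4$. The Weingarten coefficients are $d^{-4}(\delta_{\sigma\pi}+O(1/d))$ [25]. A cycle of length one has zero trace, and any other cycle has trace at most one in modulus. A four-cycle of the $\hat O_i$ has trace at most $1/d$. Thus Wick's formula holds conditionally, up to $O(1/d)$.

As a function of $W_1$, the quantity $\operatorname{Tr}[\hat O_i\hat O_j]$ is $O(d^{-1/2})$-Lipschitz in the Hilbert–Schmidt norm. An $L$-Lipschitz function on $\mathbb U(d)$ has variance $O(L^2/d)$ [26], so this quantity has variance $O(d^{-2})$. Its mean is

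$$\mathbb E\operatorname{Tr}[\hat O_i\hat O_j]=\frac{|\operatorname{Tr}[V_iV_j^\dagger]|^2-1}{d^2-1},$$

independently of $U$. All fourth cumulants are therefore $O(1/d)$, which gives (H1).

Since $\int|\operatorname{Tr}V|^2dV=2^{-\ell}d^2$, the integrals in (H2) are $O(2^{-\ell})$. Both bounds tend to zero, so the outputs form a GP. Their covariance is the Haar kernel because $W_1UW_2$ is a 2-design.

Finally, let $W_1$ and $W_2$ be uniformly random Clifford unitaries, which form a 3-design. Take $\ell\le n/2$ and the input $|0\cdots0\rangle$. The operator $U^\dagger W_1^\dagger OW_1U$ is a combination of at most $2^\ell$ non-identity Pauli strings. Each has a nonzero expectation in the state $W_2|0\cdots0\rangle$ with probability $1/(d+1)$. The output is thus exactly zero with probability tending to one, and its standardized version is not asymptotically Gaussian. ∎
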